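# Exact and Tight Convergence of Federated Low-Rank Training with Heterogeneous Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank factorization lets devices of different capacities train one model together. In FedHM, each client trains a truncated SVD of the global model and the server averages the resulting products. Existing guarantees for this scheme contain a truncation error that does not vanish with training. This paper removes that error without changing the algorithm and without any assumption on the spectrum. We identify an asymptotically sharp learning-rate threshold, set by the share of the weakest clients. Below it, FedHM converges with no truncation floor and the global model collapses to the smallest client rank. Above it, a floor can persist, and we determine its worst-case size. Lower bounds show that our rate is tight and that FedHM has no linear speedup in the number of clients. A server step size restores the speedup and gives the optimal stochastic term.

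## 1 Introduction

Federated learning (FL) [2] alternates between local training on clients and averaging on a server. When clients have different hardware, they cannot all hold the same model. Yao et al. [1] address this with FedHM, which sends each client a truncated SVD of a rank it can afford. FlexLoRA [3] uses the same average-and-truncate pattern for fine-tuning.

Truncation makes such methods hard to analyze. For $P$ clients, $T$ rounds, $E$ local steps and learning rate $\eta$, the main theorem of [1] bounds the average squared gradient of the factorized loss by

$$
O\Big(\frac1{\eta ET}+\frac\eta P+\max\{\eta E,\eta^2E^2\}+\kappa_\sigma\Big(1+\frac1{\eta E}\Big)\Big).\tag{1}
$$

Here $\kappa_\sigma$ is an assumed bound on the truncation error in every round, including the first. It is positive for a generic initialization, so no tuning makes (1) vanish. Later analyses of SVD-based methods with unequal ranks also retain truncation terms [4, 5, 6], or change the algorithm and assume a non-degenerate spectrum [7].

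Our key observation is that truncation decreases a weighted nuclear norm of the global model. Adding this norm to the loss gives a potential in which truncation pays for the error it causes. The potential is Lipschitz, so singular values may cross and singular vectors may rotate freely.

The paper makes four contributions. (1) We prove that unmodified FedHM converges with no truncation floor, in the measure of [1] and under weaker assumptions. The result also covers client sampling and randomly changing ranks. (2) We prove matching lower bounds and locate the learning-rate threshold at which a floor appears. (3) We prove rank collapse with no assumption on singular vectors, and show that every floor-free method with bounded factors must collapse. (4) We obtain linear speedup with one scalar change at the server.

## 2 Federated Learning with Heterogeneous Ranks

### 2.1 Overview of FedHM

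A model $w=(x,(W^\ell)_\ell)$ consists of unfactorized parameters $x$ and matrices $W^\ell$. Client $p$ holds layer $\ell$ at rank $r(p,\ell)$. A *component* is a pair $j=(\ell,i)$, and $s_j(w)$ is the $i$-th largest singular value of $W^\ell$. The ranks enter our results through

$$
q_j=\frac1P\,\#\{p:r(p,\ell)<i\},
$$

the fraction of clients that lack component $j$. Let $q_{\min}$ be the smallest positive $q_j$, or $1$ if there is none.

A factorized model is $h=(x,z)$, with one pair of vectors $z_j=(u_j,v_j)$ per component. It represents the model $w(h)$ with layers $\sum_i u_{(\ell,i)}v_{(\ell,i)}^\top$. The losses are

$$
f_p(w)=\mathbb E_\xi F_p(w;\xi),\qquad f=\frac1P\sum_pf_p,\qquad g_p(h)=f_p(w(h)),\qquad g(h)=f(w(h)).
$$

### 2.2 Local Factorized Training

In round $t$, the server computes an SVD of each layer of $w_t$. It takes $u_j$ and $v_j$ to be the singular vectors multiplied by $\sqrt{s_j}$. Client $p$ receives $y_p$, which is this factorization with the components it lacks set to zero. From $h_{p,0}=y_p$ it runs

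$$
h_{p,k+1}=h_{p,k}-\eta\,\nabla_hF_p(w(h_{p,k});\xi_{p,k}),\qquad k=0,\dots,E-1.
$$

Zero components stay zero and need not be stored.

### 2.3 Model Shape Alignment and Aggregation

The server multiplies out the factors and sets

$$
w_{t+1}=\sum_p\alpha_p\Big[w(y_p)+\beta\big(w(h_{p,E})-w(y_p)\big)\Big],\qquad\beta\ge1.\tag{2}
$$

Full participation means $\alpha_p=1/P$. With full participation and $\beta=1$, this is exactly the algorithm analyzed in [1, Algorithm 2]. We write $\gamma=\beta\eta E$ for the effective step size of a round.

## 3 Theoretical Analysis

### 3.1 Convergence Analysis

Let $\hat h_{t,k}$ be the average of the $h_{p,k}$ in round $t$, and put

$$
S_t=\frac1E\sum_{k<E}\|\nabla g(\hat h_{t,k})\|^2,\qquad \bar S=\frac1T\sum_{t<T}S_t.
$$

Then $\mathbb E\bar S$ is the quantity bounded in (1).

**Assumption 1 (Informal).** The $f_p$ are $L$-smooth and $f$ is bounded below. Stochastic gradients are unbiased, with variance at most $\sigma^2$ and layerwise second moment at most $G^2$. The variance of the gradients across clients is at most $\zeta^2$.

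**Assumption 2.** For some $B\ge1$, the server models satisfy $2\sum_js_j(w_t)\le B$ in every round.

For FedHM, both follow from the assumptions of [1]. Section 3.3 removes Assumption 2.

Fix $\epsilon\in(0,1]$. Call component $j$ *fading* if $q_j\ge2(1+\epsilon)G\gamma$, and *kept* otherwise. Let $q_*$ be the largest $q_j$ of a kept component, or $0$ if there is none. In particular,

$$
q_*=0\quad\text{whenever}\quad 2(1+\epsilon)G\gamma\le q_{\min}.
$$

**Theorem 1 (Informal).** *Let Assumptions 1 and 2 hold, with full participation and arbitrary ranks. If $\gamma\le\gamma_0(\epsilon,L,G,B)$, then*

$$
\mathbb E\bar S=O\Big(\frac1{\gamma T}+\frac{\gamma\sigma^2}{PE}+\eta\sigma^2+\eta E(\zeta^2+q_*)+\frac{q_*^2}{\gamma^2}\Big).
$$

*The same bound holds for $\frac1{\gamma T}\sum_{t<T}\sum_{j\ \mathrm{fading}}q_j\,\mathbb Es_j(w_t)$.*

Theorem 3 in Appendix A gives the dependence on $L,G,B$ and includes client sampling. When $q_*=0$, nothing remains of the $\kappa_\sigma$ term in (1). The second statement then bounds all singular values beyond the smallest client rank, which proves rank collapse on time average.

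**Corollary 1.** *Under the same assumptions, suitable step sizes give*

$$
\mathbb E\bar S=O\Big(\frac\sigma{\sqrt{ET}}+\frac\zeta{\sqrt T}+\frac1{q_{\min}T}\Big)\quad\text{for FedHM }(\beta=1),
$$

$$
\mathbb E\bar S=O\Big(\frac\sigma{\sqrt{PET}}+\frac1{q_{\min}T}\Big)\quad\text{for a suitable }\beta.
$$

*Proof.* Take $\epsilon=1$ and $\gamma=\min\{\gamma_0,\,q_{\min}/(4G),\,(vT)^{-1/2}\}$, so that $q_*=0$. For the first bound, use $v=\sigma^2/E+\zeta^2$. For the second, use $v=\sigma^2/(PE)$ and $\beta=\max\{1,\gamma^2T(\sigma^2/E+\zeta^2)\}$. ∎

No algorithm improves the term $\sigma/\sqrt{PET}$. In high dimension, reaching $\mathbb E\|\nabla f\|\le\delta$ on $1$-smooth functions with unit initial gap requires $\Omega(\sigma^2\delta^{-4})$ stochastic gradients [13]. Our assumptions include these problems as losses that depend only on $x$.

### 3.2 Tightness

**Theorem 2.** *Consider FedHM with full participation, $P\ge2$, any ranks that are at least $2$, $\sigma,\zeta\in[0,1]$, and $\gamma=\eta E\le1/16$. Each of the following holds for all $T$ on some convex problem satisfying Assumptions 1 and 2 with $L=G=2$.*

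*(a) With identical clients and $B=10$: $\ \mathbb E\bar S\ge\max\{(1+2\gamma T)^{-1},\ \eta\sigma^2/8\}$.*

*(b) With exact gradients and $B=10$: $\ \bar S\ge\eta E\zeta^2/16$.*

*(c) Let $\gamma\le\epsilon/16$, and let $j=(\ell,i)$ satisfy $0<q_j\le2(1-\epsilon)G\gamma$. With identical clients, exact gradients and $B=6i$: $\ \bar S\ge q_j^2/(4\gamma^2)$.*

Part (c) and Theorem 1 place the threshold for a truncation floor at $2G\eta E=q_{\min}$. The constant $2$ is sharp as $\eta E\to0$.

More generally, fix the ranks, let $\gamma$ be small with $\gamma T\ge1$, and suppose no $q_j/(2G\gamma)$ lies within $\epsilon$ of $1$. Then the worst case of FedHM is

$$
\Theta\Big(\frac1{\eta ET}+\eta\sigma^2+\eta E\zeta^2+\frac{q_*^2}{\eta^2E^2}\Big),
$$

up to an additive $O(\gamma q_*)$ that matters only if $0<q_*<\gamma^3$.

By (a) and (b), no step size with $\eta E\le1/16$ beats the order $\min\{1,\sigma/\sqrt{ET}+\zeta/\sqrt T\}$, however large $P$ is. The leading terms of the first rate in Corollary 1 are therefore tight.

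### 3.3 Bounded Factors and Rank Collapse

Assumption 2 can be dropped at the price of a slower rate. It can also be derived from Frobenius decay, the regularizer that [1] uses in training.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) For every $\rho>0$ there are $a,C>0$ such that, for all large $T$, the choice $\gamma=aT^{-3/4}$ gives $\bar S\le CT^{-1/4}$ with probability at least $1-\rho$.*

*(b) Suppose $\|\nabla_{W^\ell}F_p\|_{\rm op}\le G_0$ almost surely, and add $\frac\mu2\sum_\ell\|W^\ell\|_F^2$ to each loss, where $G_0,\mu>0$. Let $\bar r=\max_p\sum_\ell r(p,\ell)$ and $B=\max\{1,\ 2\sum_js_j(w_0),\ 6\bar rG_0/\mu\}$. Then Assumption 2 holds whenever $\gamma\le\gamma_1(G_0,\mu,B)$. For such $\gamma$, Theorem 1 applies to the regularized loss with $G=G_0+\mu B$, and the rates of Corollary 1 follow.*

Collapse cannot be avoided by a different algorithm, because the weakest client never evaluates its loss at a higher rank.

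**Proposition 2.** *Let $r=\min_pr(p,\ell)$ be below the full rank of layer $\ell$, and let $B\ge1$. For each problem satisfying Assumption 1 there is a second one, with possibly larger constants, that returns the same values and gradients at every model the clients can hold. Their factorized losses $g$ and $g'$ satisfy*

$$
\|\nabla g(h)\|+\|\nabla g'(h)\|\ge\frac{4(r+1)}{P\sqrt B}\,s_{(\ell,r+1)}(w(h))^{2r+2}\qquad\text{whenever }\|z\|^2\le B.
$$

Any method behaves identically on the two problems. If its outputs are bounded and become stationary on both, their $(r+1)$-st singular value must tend to zero.

## 4 Related Work

**Heterogeneous Low-Rank Training.** The closest work is [1], whose algorithm and stationarity measure we use. For average-and-truncate schemes, Peng et al. [4] obtain a truncation term multiplied by $\sqrt T$ and propose a different aggregation rule. The bounds for FedPA-LoRA [5] and SeFoRA [6] contain truncation terms when ranks differ. DUAL-EF [7] adds frozen tails and error feedback. Its analysis assumes a lower bound on the smallest retained singular value and leaves buffer errors. FedLMT [9] avoids truncation by giving all clients one rank, and FSLoRA [10] replaces it with random sketching.

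**Rank Collapse.** Wu et al. [8] identified rank collapse and its cause, the dilution of components that only some clients hold. They prove geometric decay when singular directions stay fixed and singular values do not cross. Our time-averaged bound needs neither condition and also yields stationarity.

**Optimization Tools.** Our drift estimates follow the analyses of local SGD in [11, 12], and the server step size comes from [12]. Truncated nuclear norms [16], their use as exact penalties [18], and the bilinear form of weighted nuclear norms [17] are known. Lemma 2 is a version of the last of these. Centralized factorized training without bounded factors is studied in [14, 15]. Proposition 1(a) borrows from [15] the idea of controlling factor growth by the total descent.

## 5 Conclusion, Limitations, and Broader Impact

We have determined the worst-case convergence of FedHM for small effective step sizes and shown that its truncation floor disappears below an explicit threshold. As in [1], the guarantee is first-order stationarity of the factorized loss. It does not imply optimality, nor that larger clients improve the final model. The linear speedup uses small local steps, so it does not show an advantage over minibatch SGD. We treat SGD with balanced SVD factors and report no experiments. Adaptive optimizers and unbalanced factors remain open. The work is theoretical, and we expect no direct societal harm from it.

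## A Convergence Analysis

### A.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|w\|_*=\sum_js_j(w)$, and $\operatorname{avg}$ for $\frac1P\sum_p$. A matrix such as $u_jv_j^\top$ is understood to lie in the layer of $j$.

For an increment $\delta$ with components $\delta_j=(a_j,b_j)$, define

$$
J_h\delta=\Big(\delta_x,\sum_j(a_jv_j^\top+u_jb_j^\top)\Big),\qquad Q(\delta)=\Big(0,\sum_ja_jb_j^\top\Big).
$$

Then

$$
w(h+\delta)=w(h)+J_h\delta+Q(\delta),\qquad\|Q(\delta)\|_*\le\tfrac12\|\delta\|^2,\qquad\|a_jv_j^\top+u_jb_j^\top\|_*\le\|z_j\|\|\delta_j\|.\tag{3}
$$

We have $\nabla g_p(h)=J_h^*\nabla f_p(w(h))$, where $(J_h^*A)_j=(A^\ell v_j,A^{\ell\top}u_j)$. Consequently,

$$
\|(J_h^*A)_j\|\le\|A^\ell\|_{\rm op}\|z_j\|,\qquad\|J_h\|_{\rm op}^2\le\max\{1,\|z\|^2\}.\tag{4}
$$

Fix $B\ge\max\{1,2\|w_0\|_*\}$. Set $K=2(G+LB)$ and $\Lambda=12G/\epsilon$. The potential is

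$$
\Phi=f+\Omega,\qquad\Omega(w)=\sum_j\omega_js_j(w),\qquad\omega_j=\begin{cases}q_j/(2\gamma)&j\text{ kept},\\ \Lambda&j\text{ fading}.\end{cases}
$$

Kept weights are at most $2G$. Within each layer, the weights are nondecreasing in $i$.

The error terms are collected in

$$
Y=B\left[\frac{K\gamma\sigma^2}{PE}+(G\eta E+\nu K\gamma)\Big(\frac{\sigma^2}E+\zeta^2+K^2q_*\Big)+\frac{q_*^2}{\gamma^2}+\frac{\nu Kq_*}\gamma\right],
$$

where $\nu$ is the sampling parameter of Assumption 4.

### A.2 Assumptions

The formal version of Assumption 1, used in all statements of Section 3, is the following.

**Assumption 3.** Each $\nabla f_p$ is $L$-Lipschitz, and $f\ge f_{\rm low}$. Samples are independent. For some $G>0$ and all $w,p,\ell$,

$$
\mathbb E\nabla F_p=\nabla f_p,\quad\mathbb E\|\nabla F_p-\nabla f_p\|^2\le\sigma^2,\quad\mathbb E\|\nabla_{W^\ell}F_p\|_{\rm op}^2\le G^2,\quad\operatorname{avg}\|\nabla f_p-\nabla f\|^2\le\zeta^2.
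$$

The second-moment bound $\kappa_f$ of [1] gives the last two conditions with $G^2=\zeta^2=\kappa_f$. Since $\|\nabla_{W^\ell}f_p\|_{\rm op}\le G$, every $N$ with zero $x$-part satisfies

$$
|f_p(w+N)-f_p(w)|\le G\|N\|_*.\tag{5}
$$

**Assumption 4.** In each round, the weights $\alpha_p\ge0$ sum to one and are independent of the past and of the samples. They satisfy $\mathbb E\alpha_p=1/P$. For some $\nu\in[0,1]$ and all vectors $a_p$,

$$
\mathbb E\Big\|\sum_p(\alpha_p-1/P)a_p\Big\|^2\le\nu\operatorname{avg}\|a_p\|^2.
$$

Full participation has $\nu=0$. Sampling $P'$ devices uniformly has $\nu=1/P'$. The same value covers devices that also draw a rank level uniformly in each round: list each pair of device and level as a client, and use the law of total variance. Iterates of unsampled clients exist only in the analysis.

We require

$$
\gamma\le cG/K^2,\tag{6}
$$

where $c\le\epsilon$ is fixed in Lemma 5 and depends only on $\epsilon$. This gives $\gamma K\le c/2$ and $\gamma G\le c/4$. The constants in $\lesssim$ and the constants $C$ in this appendix depend only on $\epsilon$, and not on $c$.

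### A.3 Convergence Proofs

We begin with a smoothness estimate that needs only one of its two points to be bounded.

**Lemma 1.** *If $\|z\|^2\le B$, then $\|\nabla g_p(h+\delta)-\nabla g_p(h)\|\le K\|\delta\|$ for every $\delta$.*

*Proof.* The function $\phi=f_p(\cdot+Q(\delta))-f_p$ is $2L$-smooth. By (3) and (5), $|\phi|\le G\|\delta\|^2/2$. Hence

$$
\|\nabla\phi\|^2\le4L(\phi-\inf\phi)\le4LG\|\delta\|^2.
$$

Let $A=\nabla f_p(w(h))$ and $A'=\nabla f_p(w(h+\delta))$. By (3) and (4), $\|A'-A\|\le(L\sqrt B+2\sqrt{LG})\|\delta\|$. The difference to be bounded equals $(J_{h+\delta}-J_h)^*A'+J_h^*(A'-A)$. Its norm is at most $(G+LB+2\sqrt{LGB})\|\delta\|\le K\|\delta\|$. ∎

**Lemma 2.** *For all $h$ and $N$, $\ \Omega(w(h)+N)\le\frac12\sum_j\omega_j\|z_j\|^2+\Lambda\|N\|_*$.*

*Proof.* It suffices to treat one layer. By the Eckart–Young–Mirsky theorem, $\tau_k(W)=\sum_{i>k}s_i(W)$ is the nuclear-norm distance from $W$ to the matrices of rank at most $k$. Therefore

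$$
\tau_k\Big(\sum_iu_iv_i^\top+N\Big)\le\frac12\sum_{i>k}\|z_i\|^2+\|N\|_*.
$$

Multiply by $\omega_{k+1}-\omega_k\ge0$, with $\omega_0=0$, and sum over $k$. ∎

Lemmas 3–5 concern one round $t$ with $2\|w_t\|_*\le B$. Expectations in them are conditional on the start of that round.

Let $h=(x,z)$ be the server's factorization, so that $\|z_j\|^2=2s_j$ and $\|z\|^2\le B$. Write $y_p=M_ph$, where $M_p$ is a coordinate projection. Let $\Pi$ project onto $x$ and the kept components. Put $d=h-\operatorname{avg}y_p$, so that $d_x=0$ and $d_j=q_jz_j$. Define

$$
R=\Pi\Big(\nabla g(h)+\frac d{2\gamma}\Big),\qquad D=\frac G\gamma\sum_{j\ \rm fading}q_js_j,\qquad X=\|R\|^2+D.
$$

The definition of fading and condition (6) give

$$
(1+\epsilon)G^2\sum_{j\ \rm fading}\|z_j\|^2\le D,\qquad K^2\sum_{j\ \rm fading}q_j\|z_j\|^2\le2cD.\tag{7}
$$

Separating kept and fading components, and using (4), (7) and $K\gamma\le1$, we obtain

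$$
\|\nabla g(h)\|^2\le2X+Bq_*^2/\gamma^2,\qquad K^2\|d\|^2\le2cX+Bq_*^2/\gamma^2.\tag{8}
$$

Next we bound the local movement. Let

$$
\delta_{p,k}=h_{p,k}-y_p,\qquad\delta_p=\delta_{p,E},\qquad m_p^2=\max_{k\le E}\mathbb E\|\delta_{p,k}\|^2,\qquad m^2=\operatorname{avg}m_p^2.
$$

Let $n_{p,k}$ be the stochastic gradient at $h_{p,k}$ minus $\nabla g_p(h_{p,k})$.

**Lemma 3.** *We have $\mathbb E\|n_{p,k}\|^2\le3B\sigma^2$ and*

$$
\beta\,\mathbb E\|(\delta_p)_j\|\le(1+\epsilon/2)\gamma G\|z_j\|,\qquad\Big(\frac G{\eta E}+K^2+\frac{\nu K\beta^2}\gamma\Big)m^2\lesssim cX+Y.
$$

*Proof.* By (4) and Assumption 3, the root mean square change of a component in one step is at most $\eta G$ times its current root mean square norm. After $k$ steps, that norm is at most $(1+\eta G)^k\|z_j\|$. Summing the changes gives

$$
\mathbb E\|(\delta_p)_j\|\le\big((1+\eta G)^E-1\big)\|z_j\|\le\eta EG\,e^{\gamma G}\|z_j\|,
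$$

and $e^{\gamma G}\le1+\epsilon/2$. The same growth bound and (4) give $\mathbb E\|n_{p,k}\|^2\le(1+e^{2\gamma G}B)\sigma^2\le3B\sigma^2$.

The $n_{p,k}$ are martingale differences. Lemma 1, applied at $y_p$, shows by induction on $k$ that $m_p$ is finite, and it gives

$$
m_p\le\eta E\|\nabla g_p(y_p)\|+\eta EKm_p+\eta\sigma\sqrt{3BE}.
$$

Since $\eta EK\le1/2$, the middle term can be absorbed on the left. Next, $\nabla g_p(y_p)=M_pJ_h^*\nabla f_p(w(y_p))$, so

$$
\|\nabla g_p(y_p)\|\le\|\nabla g(h)\|+\sqrt B\,\|\nabla f_p(w_t)-\nabla f(w_t)\|+L\sqrt B\,\|w_t-w(y_p)\|.
$$

By $s_j\le B/2$ and (7),

$$
L^2B\operatorname{avg}\|w_t-w(y_p)\|^2=L^2B\sum_jq_js_j^2\le K^2\sum_jq_j\|z_j\|^2\le K^2q_*B+2cD.
$$

Together with (8), these estimates yield

$$
m^2\lesssim\eta^2E^2\Big[X+B\Big(\frac{\sigma^2}E+\zeta^2+K^2q_*+\frac{q_*^2}{\gamma^2}\Big)\Big].
$$

Finally, $K^2\le G/(\eta E)$ by (6). So the prefactor in the lemma, multiplied by $\eta^2E^2$, is at most $2G\eta E+\nu K\gamma\le c$. The claim follows from the definition of $Y$. ∎

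The update of $x$ and the kept components, including the effect of truncation, is

$$
e=\sum_p\alpha_pe_p,\qquad e_p=\Pi\big(\beta\delta_p-\tfrac12(h-y_p)\big).
$$

The next lemma shows that it is approximately a step along $-R$.

**Lemma 4.** *We have $\|\mathbb Ee/\gamma+R\|^2\lesssim cX+Y$ and $K\,\mathbb E\|e\|^2\lesssim\gamma(cX+Y)$.*

*Proof.* Write $\operatorname{avg}e_p=-\gamma(R+\Pi b+\Pi\bar n)$, where

$$
b=\frac1{PE}\sum_{p,k}\nabla g_p(h_{p,k})-\nabla g(h),\qquad\bar n=\frac1{PE}\sum_{p,k}n_{p,k}.
$$

The noises are centered and mutually orthogonal, so $\mathbb E\|\bar n\|^2\le3B\sigma^2/(PE)$. To bound $b$, note that

$$
\nabla g_p(y_p)-\nabla g_p(h)=M_pJ_h^*\big(\nabla f_p(w(y_p))-\nabla f_p(w_t)\big)-(I-M_p)J_h^*\nabla f_p(w_t).
$$

The average of the first term has norm at most

$$
L\sqrt B\sum_jq_js_j=\tfrac12L\sqrt B\,\langle d,h\rangle\le\tfrac12LB\|d\|.
$$

By (4), component $j$ of the average of the second term has norm at most $q_jG\|z_j\|=G\|d_j\|$. Hence $\|\operatorname{avg}\nabla g_p(y_p)-\nabla g(h)\|\le K\|d\|$. Lemmas 1 and 3 and (8) now give

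$$
\mathbb E\|b\|^2\le2K^2m^2+2K^2\|d\|^2\lesssim cX+Y.
$$

Since $\mathbb Ee=-\gamma(R+\Pi\,\mathbb Eb)$, this proves the first claim.

For the second, $\operatorname{avg}\|\Pi(h-y_p)\|^2\le q_*B$. Assumption 4 then gives

$$
\mathbb E\|e\|^2\le3\gamma^2\big(\|R\|^2+\mathbb E\|b\|^2+\mathbb E\|\bar n\|^2\big)+\nu(2\beta^2m^2+q_*B).
$$

Multiply by $K$ and use $K\gamma\le c$, Lemma 3 and the definition of $Y$. ∎

We can now show that the potential decreases.

**Lemma 5.** *For small enough $c=c(\epsilon)$, $\ \mathbb E\Phi(w_{t+1})\le\Phi(w_t)-\gamma X/4+C\gamma Y$.*

*Proof.* Let $\tilde q_j$ be the total weight $\alpha_p$ of the clients that lack $j$, so that $\mathbb E\tilde q_j=q_j$. We have $w(y_p)=w_t-\frac12J_h(h-y_p)$ and $J_{y_p}\delta_p=J_h\delta_p$. Thus (2) and (3) give the exact identity

$$
w_{t+1}=w(h+e)-\sum_{j\ \rm fading}\tilde q_ju_jv_j^\top+N,\qquad N=\beta\sum_p\alpha_p\big[J_h(I-\Pi)\delta_p+Q(\delta_p)\big]-Q(e).\tag{9}
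$$

The $x$-part of $N$ is zero. By (5) and Lemma 1,

$$
f(w_{t+1})\le f(w_t)+\langle\nabla g(h),e\rangle+\frac K2\|e\|^2+G\sum_{j\ \rm fading}\tilde q_js_j+G\|N\|_*.
$$

Moreover, $w_{t+1}-N=w(h')$, where $h'$ is $h+e$ with each fading component scaled by $\sqrt{1-\tilde q_j}$. Apply Lemma 2 to $h'$ and use $\Omega(w_t)=\frac12\sum_j\omega_j\|z_j\|^2$. This gives

$$
\Omega(w_{t+1})\le\Omega(w_t)+\Big\langle\frac d{2\gamma},e\Big\rangle+G\|e\|^2-\Lambda\sum_{j\ \rm fading}\tilde q_js_j+\Lambda\|N\|_*.
$$

Adding the two inequalities and taking expectations,

$$
\mathbb E\Phi(w_{t+1})-\Phi(w_t)\le\langle R,\mathbb Ee\rangle+K\,\mathbb E\|e\|^2-(\Lambda-G)\frac{\gamma D}G+(\Lambda+G)\,\mathbb E\|N\|_*.\tag{10}
$$

By (3), (7), and Lemmas 3 and 4,

$$
\begin{aligned}
G\,\mathbb E\|N\|_*&\le(1+\epsilon/2)\gamma G^2\sum_{j\ \rm fading}\|z_j\|^2+\frac G2\big(\beta m^2+\mathbb E\|e\|^2\big)\\
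&\le(1-\epsilon/4)\gamma D+C\gamma(cX+Y).
\end{aligned}\tag{11}
$$

After substituting (11) into (10), the coefficient of $\gamma D/G$ is

$$
-(\Lambda-G)+(\Lambda+G)(1-\epsilon/4)=2G-(\Lambda+G)\epsilon/4\le-G.
$$

Also $\langle R,\mathbb Ee\rangle\le-\frac\gamma2\|R\|^2+\frac\gamma2\|\mathbb Ee/\gamma+R\|^2$. By Lemma 4, the right side of (10) is therefore at most $-\gamma X/2+C\gamma(cX+Y)$. Choose $c\le\min\{\epsilon,1/(4C)\}$. ∎

The general result does not use Assumption 2. Let $\theta$ be the first round with $2\|w_\theta\|_*>B$, and let $X_t$ be the value of $X$ in round $t$.

**Theorem 3.** *Let Assumptions 3 and 4 and condition (6) hold. Then*

$$
\frac1T\,\mathbb E\sum_{t<\min\{\theta,T\}}(S_t+X_t)\ \lesssim\ \Psi:=\frac{f(w_0)-f_{\rm low}+G\|w_0\|_*}{\gamma T}+Y.
$$

*Proof.* The event $\{t<\theta\}$ is determined at the start of round $t$. Multiply Lemma 5 by its indicator and sum over $t<T$. Since $\Phi\ge f_{\rm low}$ and $\Omega(w_0)\le\Lambda\|w_0\|_*$, this bounds the sum of the $X_t$.

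For $t<\theta$ we have $\hat h_{t,k}=h-d+\operatorname{avg}\delta_{p,k}$. Lemmas 1 and 3 and (8) give, conditionally on the start of the round,

$$
\mathbb ES_t\le3\big(\|\nabla g(h)\|^2+K^2\|d\|^2+K^2m^2\big)\lesssim X_t+Y.
$$

Summing completes the proof. ∎

Under Assumption 2, $\theta=\infty$, and setting $\nu=0$ gives both statements of Theorem 1. The factor bounds of [1] imply Assumption 2 for $\beta=1$, because $2\|w_{t+1}\|_*$ is at most the weighted average of the squared norms of the clients' factors.

Theorem 3 also describes FedHM above the threshold. The vector $R$ is the gradient of $g+\sum_{j\ \rm kept}\frac{q_j}{4\gamma}\|z_j\|^2$ in the kept variables. By Lemma 4, truncation acts on these variables as a weight decay of strength $q_j/(2\gamma)$.

## B Proof of the Lower Bounds

Let $\chi$ be the Huber function, with $\chi(0)=0$ and $\chi'(s)=\max\{-1,\min\{1,s\}\}$. Each loss below depends on one layer $W=UV^\top$. All other parameters start at zero and stay there. In each case $f_{\rm low}=0$ and $f(w_0)\le B$.

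### B.1 Noise and Data Heterogeneity

Take

$$
F(W;\xi)=\chi(W_{11}-2)+\chi(W_{22}+1)+\xi(W_{12}+W_{21}),\qquad W_0=\operatorname{diag}(2,1,0,\dots).
$$

For (a), draw $\xi=\pm\sigma/2$ with a fresh uniform sign at every step. For (b), fix $\xi=\zeta/2$ on $\lfloor P/2\rfloor$ clients, $\xi=-\zeta/2$ on as many others, and $\xi=0$ on any remaining client. Assumption 3 holds with $L=G=2$.

**An invariant region.** Suppose $W$ is positive semidefinite and supported on the leading $2\times2$ block, with $1\le W_{11}\le4$ and $W_{22}\le1$. No client truncates it, and $U=V$. The gradient is symmetric, so local steps preserve $U=V$. The first two rows $a,b$ of $U$ evolve as

$$
a^+=\big(1-\eta\chi'(\|a\|^2-2)\big)a-\eta\xi b,\qquad b^+=(1-\eta)b-\eta\xi a.
$$

The map $\rho\mapsto\rho(1-\eta\chi'(\rho^2-2))$ is increasing on $[1,2]$, with endpoint values $1+\eta$ and $2-2\eta$. Since $|\xi|\le1/2$, the bounds $1\le\|a\|\le2$ and $\|b\|\le1$ persist. The region is convex in $W$, so averaging preserves it too. Hence $B=10$ is valid.

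Let $\bar b_k$ be the average of the clients' second rows after $k$ steps. At $\hat h_{t,k}$, the second rows of $\nabla_Ug$ and $\nabla_Vg$ both equal $\bar b_k$. Thus

$$
\|\nabla g(\hat h_{t,k})\|^2\ge2\|\bar b_k\|^2.\tag{12}
$$

**Proof of Theorem 2(a).** Given the start of a round, $\mathbb E\bar b_k=(1-\eta)^kb_0$. Jensen's inequality and (12) give $\mathbb ES_t\ge2(1-2\gamma)\,\mathbb E(W_t)_{22}\ge\mathbb E(W_t)_{22}$.

Each local step satisfies

$$
\mathbb E\|b^+\|^2\ge(1-2\eta)\,\mathbb E\|b\|^2+\eta^2\sigma^2/4,
$$

and the server averages the values $\|b\|^2$. By induction,

$$
\mathbb E(W_t)_{22}\ge\max\{(1-2\gamma)^t,\ \eta\sigma^2/8\}.
$$

Finally, $(1-2\gamma)^T\le(1+2\gamma T)^{-1}$ implies $\frac1T\sum_{t<T}(1-2\gamma)^t\ge(1+2\gamma T)^{-1}$. ∎

**Proof of Theorem 2(b).** Suppose $W_t$ is diagonal. A common orthogonal change of the two columns commutes with training and preserves gradient norms, so we may start from $U=W_t^{1/2}$. Changing the sign of $\xi$ changes only the signs of the off-diagonal entries of $U$. Hence $W_{t+1}$ is diagonal as well.

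For $\xi\le0$, each step multiplies $U$ on the left by a matrix that is entrywise at least

$$
\begin{pmatrix}1-\eta&0\\ \eta|\xi|&1-\eta\end{pmatrix}.
$$

After $k$ steps, every client therefore has $U_{22}\ge(1-\eta)^k\sqrt{(W_t)_{22}}$ and $|U_{21}|\ge k\eta|\xi|(1-\eta)^k$. By (12), $S_t\ge(W_t)_{22}$.

At least two thirds of the clients have $|\xi|=\zeta/2$, so

$$
(W_{t+1})_{22}\ge(1-2\gamma)\big((W_t)_{22}+\gamma^2\zeta^2/6\big)\ge(1-2\gamma)(W_t)_{22}+\gamma^2\zeta^2/8.
$$

Induction gives $(W_t)_{22}\ge\gamma\zeta^2/16$. ∎

### B.2 The Truncation Floor

**Proof of Theorem 2(c).** Write $q=q_j\le1/4$. Give every client the loss $G\sum_{l\le i}\chi(W_{ll}-3)$. On a diagonal model with balanced factors, a local step maps each held entry $s\in[0,3]$ to

$$
\psi(s)=s\big(1+\eta G\min\{1,3-s\}\big)^2.
$$

Since $\eta G\le1/8$, this is a strictly increasing map of $[0,3]$ onto itself, and $\psi(s)\ge s$.

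We have $\psi^E(1)=(1+\eta G)^{2E}<2$. Since $q\le2(1-\epsilon)G\gamma$ and $2G\gamma\le\epsilon$,

$$
(1-q)\psi^E(1)\ge(1-q)(1+2G\gamma)\ge1.
$$

Also $(1-q)\psi^E(3)<3$. So some $s^*\in[1,3)$ satisfies $(1-q)\psi^E(s^*)=s^*$.

Start from a diagonal matrix with entries $3\ge s_1>\dots>s_i=s^*$, followed by zeros. A round maps $s_l$ to $(1-q_{(\ell,l)})\psi^E(s_l)$. Because $q_{(\ell,l)}$ is nondecreasing in $l$, the strict order persists. Thus $s_i=s^*$ in every round, and $B=6i$ is valid.

Put $\kappa=\min\{1,3-s^*\}$. Since $\psi^k(s^*)\ge s^*$ for all $k$,

$$
e^q\le\frac1{1-q}=\frac{\psi^E(s^*)}{s^*}\le e^{2\gamma G\kappa},
$$

so $G\kappa\ge q/(2\gamma)$.

The $i$-th diagonal entry of $w(\hat h_{t,k})$ is $\hat s=(1-q)^2\psi^k(s^*)\in[9/16,s^*]$. Component $j$ of the gradient therefore has squared norm

$$
2\hat s\,G^2\chi'(\hat s-3)^2\ge G^2\kappa^2\ge\frac{q^2}{4\gamma^2}.\qquad∎
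$$

## C Additional Proofs

**Proof of Proposition 1(a).** Let $e_z$ be the factor part of $e$. Identity (9) gives $2\|w_{t+1}\|_*\le\|z+e_z\|^2+2\|N\|_*$. For $t<\theta$, Lemma 4 and (11) bound the conditional expected increase of $2\|w_t\|_*$ by

$$
2\sqrt B\,\|\mathbb Ee\|+\mathbb E\|e\|^2+2\,\mathbb E\|N\|_*\lesssim\gamma\sqrt{B(X_t+Y)}+\gamma(X_t+Y)/G.
$$

Sum over $t<\min\{\theta,T\}$. Cauchy–Schwarz, Theorem 3 and Markov's inequality give

$$
B\Pr(\theta\le T)\le2\|w_0\|_*+C\gamma T\big(\sqrt{B\Psi}+\Psi/G\big).
$$

Take $\epsilon=1$, $B=T^{1/4}$ and $\gamma=aT^{-3/4}$ with $a\le1$. For large $T$, condition (6) holds, $q_*=0$, and $\Psi=O(T^{-1/4}/a)$. Hence $\Pr(\theta\le T)=O(\sqrt a+T^{-1/4})$, with constants independent of $a$ and $T$. Choose $a$ so that this is at most $\rho/2$ for large $T$. Markov's inequality applied to Theorem 3 finishes the proof. ∎

**Proof of Proposition 1(b).** Let $W$ denote all factorized layers together. First replace the penalty by $\mu B^2\chi(\|W\|/B)$, which agrees with it when $\|W\|\le B$. The modified problem satisfies Assumption 3 with smoothness $L+\mu$. Its layer gradients have operator norm at most $G=G_0+\mu B$ almost surely.

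Suppose $2\|w_t\|_*\le B$ and $\gamma G\le1/4$. By (4), all local factors have squared norm at most $e^{2\gamma G}B\le2B$, and they move by at most $\eta EG\sqrt{2B}$. So the two penalties agree at all local iterates and at their averages. It remains to prove $2\|w_{t+1}\|_*\le B$.

Fix a client. Let $y$ and $\delta$ be the factor parts of $y_p$ and $\delta_p$, let $W$ be its initial layers, and put $n=\|y\|^2=2\|W\|_*\le B$. Its term in (2) equals $w(y_p+\beta\delta_p)-(\beta^2-\beta)Q(\delta_p)$. Twice the nuclear norm of this term is at most

$$
n^+=n+2\beta\langle y,\delta\rangle+2\beta^2\|\delta\|^2.
$$

Let $A_k$ be the unregularized stochastic gradient in the layers at step $k$. Replacing the current factors by $y$, with $A_k$ held fixed, changes each factor gradient by $O(\eta E)$. Here and below, constants depend only on $G_0,\mu,B$. Therefore

$$
\langle y,\delta\rangle=-2\eta\sum_{k<E}\langle W,A_k+\mu W\rangle+O(\eta^2E^2).
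$$

Since $|\langle W,A_k\rangle|\le G_0n/2$ and $\|W\|^2\ge n^2/(4\bar r)$,

$$
n^+\le n-\gamma n(\mu n/\bar r-2G_0)+O(\gamma^2).
$$

If $n\ge B/2$, this is at most $B-\gamma G_0B/2+O(\gamma^2)$. Otherwise it is at most $B/2+\gamma G_0B+O(\gamma^2)$. Both are at most $B$ for small $\gamma$. Convexity of the nuclear norm completes the induction. ∎

**Proof of Proposition 2.** Let $\varphi(W^\ell)$ be the sum of the squares of all $(r+1)\times(r+1)$ minors of $W^\ell$. Both $\varphi$ and its gradient vanish on matrices of rank at most $r$. By the Cauchy–Binet formula, $\varphi$ is the $(r+1)$-st elementary symmetric polynomial in the squared singular values. Hence $\varphi\ge s_{(\ell,r+1)}^{2r+2}$.

Multiply $\varphi$ by a smooth compactly supported cutoff that equals one on $\|W^\ell\|\le B$. Add the product to the loss of one client of rank $r$. This preserves Assumption 3 with larger constants and changes nothing that this client can evaluate.

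Near any $h$ with $\|z\|^2\le B$, we have $g'-g=\varphi/P$, which is homogeneous of degree $4(r+1)$ in $z$. Euler's identity gives

$$
\big\langle z,\nabla_z(g'-g)\big\rangle=\frac{4(r+1)}P\,\varphi.
$$

The claim follows from Cauchy–Schwarz and the triangle inequality. ∎
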